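# Optimal Quasi-Monte Carlo Feature Sequences for Kernel Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Sun and Huang (2024) showed that the first $M$ Fourier features generated by the Halton sequence approximate a class of kernels on $\mathbb R^d$ with uniform error $O((\log M)^{2d+1}/M)$. We determine the best rate that any sequence of such features can attain. Under the same assumption, and with the same equal-weight estimator, there is a sequence with error $O(\log\log M/M)$ for every $M$, in every dimension. For the Gaussian kernel, the error can be made $O(\log\log\log M/M)$. Both rates are optimal up to constants: no sequence improves the first for the Cauchy kernel or the second for the Gaussian kernel. The upper bounds carry over to the integral operator and to kernel ridge regression.

## 1. Introduction

Kernel methods become cheaper when the kernel is replaced by an inner product of few features. Let $\mathcal X\subset\mathbb R^d$ be compact, and let

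$$K(x,x')=\int e^{\mathrm i w^\top(x-x')}\,d\mu(w)$$

for a symmetric probability measure $\mu$. The Gaussian kernel corresponds to a normal $\mu$, and the Cauchy kernel to a product of Laplace distributions. Given frequencies and phases $\omega_i=(w_i,b_i)$, $i\ge1$, the approximation of Rahimi & Recht (2007) is

$$K_M(x,x')=\frac1M\sum_{i=1}^M\psi(x,\omega_i)\psi(x',\omega_i),\qquad \psi(x,\omega)=\sqrt2\cos(w^\top x+2\pi b).\tag{1}$$

We study its uniform error

$$\mathrm{err}_M=\sup_{x,x'\in\mathcal X}|K_M(x,x')-K(x,x')|.$$

Independent sampling gives an error of order $M^{-1/2}$. Huang et al. (2024, Theorem 2.2) obtained $\mathrm{err}_M\le C(\log M)^{2d+1}/M$ from a quasi-Monte Carlo (QMC) sequence. In both cases one sequence serves every $M$, so features can be added without changing those already computed.

**Our contributions:** We show that no power of $\log M$ is needed, and we identify the factor that is.

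| Result | Bound on $M\times$ error | Type of guarantee |
|---|---|---|
| Huang et al. (2024) | $(\log M)^{2d+1}$ | uniform, all $M$ |
| Huang & Huang (2025) | $(\log M)^{2d}$ | uniform, $M$ a power of the base |
| Huang & Huang (2025) | $(\log M)^{d/2}$ | pointwise root mean square, $M=2^m$ |
| Theorem 2.1 (same kernels) | $\log\log M$ | uniform, all $M$ |
| Theorem 2.2 (Gaussian kernel) | $\log\log\log M$ | uniform, all $M$ |

Theorem 2.5 shows that neither of the last two rows can be improved.

### 1.1. Vector Balancing

Classical QMC bounds control the error through the star discrepancy, whose logarithmic factors grow with the dimension. We instead treat $M(K_M-K)$ as a partial sum of vectors in a function space.

Beck (1981, 2017) showed that bounded vectors with infinitely many coordinates can be signed so that all partial sums in coordinate $k$ are bounded by a slowly growing function of $k$. For compactly supported $\mu$, this leads to error $O(1/M)$. The difficulty in this paper is the tail of $\mu$, which is the source of the iterated logarithms.

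### 1.2. Related Literature

QMC features were introduced by Yang et al. (2014) and Avron et al. (2016). The closest results to ours are the three listed above. Those of Huang & Huang (2025) are their Theorems 2.11 and 2.9, which use scrambled nets.

Rules that are rebuilt for each $M$ can converge much faster than $1/M$. Examples include weighted Gaussian quadrature features (Dao et al., 2017; Cloninger et al., 2026). For equal weights at a fixed size, see Peled (2011). These rules are not initial segments of one equally weighted sequence, and we do not claim to improve on them. For such sequences, a rate better than $1/M$ cannot hold at all $M$; see Owen (2016), who credits Sobol'. Our lower bound shows that $1/M$ itself is unattainable here.

Discrepancy methods have been applied to herding (Harvey & Samadi, 2014) and to thinning (Dwivedi & Mackey, 2024). Our Lemma A.1 combines Beck's principle with the halving argument of Lovász et al. (1986), and we prove it only for completeness. The lower bound follows the spirit of nested-interval arguments for irregularities of distribution (Schmidt, 1972) and of Sidon's theorem on lacunary series.

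### 1.3. Organization

Section 2 states the upper and lower bounds, and Section 3 applies them to kernel ridge regression. Appendix A develops a general construction, Appendix B proves the upper bounds, and Appendix C proves the lower bound.

## 2. Approximate Kernel Functions with Optimal Sequences

### 2.1. Upper Bounds

We start from the assumption of Huang et al. (2024).

**QMC Condition 1.** The measure $\mu$ has independent components. The distribution function $\Phi_i$ of each component has a differentiable inverse on $(0,1)$, and

$$\frac{d}{dt}\Phi_i^{-1}(t)\le \frac{C_i}{\min(t,1-t)}.$$

The Gaussian and Cauchy kernels satisfy this condition (Huang et al., 2024, Proposition 2.1).

**Theorem 2.1.** *Assume QMC Condition 1. There are a sequence $(\omega_i)_{i\ge1}$ with frequencies in the support of $\mu$ and a constant $C$, both depending only on $K$ and $\mathcal X$, such that*

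$$\mathrm{err}_M\le C\,\frac{\log\log M}{M}\qquad\text{for all }M\ge3.$$

Lighter tails give a better rate, without any independence assumption.

**Tail Condition.** There are $\gamma>1$ and $c_0>0$ such that $\mu(\|w\|_\infty>R)\le e^{-c_0R^\gamma}$ for all large $R$, and $\mu$ dominates $c_0$ times Lebesgue measure on $[-c_0,c_0]^d$.

Every Gaussian kernel with a positive definite bandwidth matrix satisfies this condition.

**Theorem 2.2.** *Assume the Tail Condition. There are a sequence $(\omega_i)_{i\ge1}$ with frequencies in the support of $\mu$ and a constant $C$, both depending only on $K$ and $\mathcal X$, such that*

$$\mathrm{err}_M\le C\,\frac{\log\log\log M}{M}\qquad\text{for all }M\ge16.$$

*Remark 2.3 (On the proofs).* On a bounded domain, a high frequency can be imitated by a signed combination of lower ones. The coefficients are large, but lower frequencies occur much more often. A small change in their density therefore cancels the effect of a rare high frequency.

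We divide frequency space into layers that can be cancelled in this way, and show that each layer adds $O(1)$ to $M\,\mathrm{err}_M$. Only $O(\log\log M)$ layers matter at time $M$, or $O(\log\log\log M)$ under the Tail Condition.

*Remark 2.4 (On the sequence and the constant).* These are existence results, proved using the pigeonhole principle and compactness. We give no fast generator and no new bound for the Halton sequence itself. The sequence depends on the diameter of $\mathcal X$, and $C$ may grow rapidly with this diameter and with $d$.

### 2.2. Lower Bounds

Let $\nu$ be the law of the absolute value of the first coordinate of $w\sim\mu$.

**Theorem 2.5.** *Suppose $\mathcal X$ has nonempty interior. Suppose also that, for some $\gamma\ge1$ and $c_*,C_*>0$ and all large $r$,*

$$\nu((r,\infty))\le e^{-c_*r},\qquad \nu([3r,4r])\ge e^{-C_*r^\gamma}.\tag{2}$$

*Then there is $c>0$ such that, for all large $N$ and all $\omega_1,\dots,\omega_N\in\mathbb R^d\times\mathbb R$,*

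$$\max_{M\le N}M\,\mathrm{err}_M\ge\begin{cases}c\log\log N,&\gamma=1,\\ c\log\log\log N,&\gamma>1.\end{cases}$$

Condition (2) holds with $\gamma=1$ for the Cauchy kernel and with $\gamma=2$ for the Gaussian kernel. The three theorems therefore give the exact order.

**Corollary 2.6.** *For every $d\ge1$ and every compact $\mathcal X\subset\mathbb R^d$ with nonempty interior,*

$$\inf_{(\omega_i)}\ \max_{M\le N}M\,\mathrm{err}_M\asymp\begin{cases}\log\log N&\text{for the Cauchy kernel},\\ \log\log\log N&\text{for the Gaussian kernel}.\end{cases}$$

In particular, for these two kernels every infinite sequence satisfies the reverse of the corresponding upper bound, with a smaller constant, for infinitely many $M$. This includes every realization of a randomized sequence.

### 2.3. Approximate Integral Operator and Kernel Matrix

Let $L$ and $L_M$ be the integral operators of $K$ and $K_M$ on $L^2(P_X)$, where $P_X$ is any distribution on $\mathcal X$. Let $\mathbf K$ and $\mathbf K_M$ be the Gram matrices on any $n$ points. Bounding the operator norm by the Hilbert–Schmidt norm gives

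$$\|L_M-L\|\le \mathrm{err}_M,\qquad \|\mathbf K_M-\mathbf K\|\le n\,\mathrm{err}_M.\tag{3}$$

Thus the powers of $\log M$ in Propositions 2.6 and 2.7 of Huang et al. (2024) can also be replaced by iterated logarithms.

## 3. Application in Kernel Ridge Regression

Consider $n$ independent copies of $(X,Y)$, and write $\mathcal E(f)=\mathbb E(Y-f(X))^2$. We use the statistical assumptions of Huang et al. (2024):

- $X$ has full support on $\mathcal X$.
- $\mathbb E[|Y|^k\mid X]\le\frac12k!\sigma^2D^{k-2}$ for all $k\ge2$.
- The minimizer $f_{\mathcal H}$ of $\mathcal E$ over the RKHS of $K$ exists and lies in the range of $L^r$ for some $r\in[1/2,1]$.

Let $\hat f_{\lambda,M}$ be the kernel ridge estimator based on $K_M$, with $\lambda=n^{-1/(2r+1)}$.

**Corollary 3.1.** *Use the sequence of Theorem 2.1 and $M\ge Cn^{1/(2r+1)}\log\log n$ features. For $\delta\in(0,1)$ and $n\ge n_0(\delta)$, with probability at least $1-\delta$,*

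$$\mathcal E(\hat f_{\lambda,M})-\mathcal E(f_{\mathcal H})\le C'n^{-2r/(2r+1)}\log^2(6/\delta).$$

*With the sequence of Theorem 2.2, $\log\log n$ may be replaced by $\log\log\log n$.*

*Proof.* By (3), $\|L-L_M\|\le\lambda$ when $C$ is large. The proof of Theorem 3.2 in Huang et al. (2024, Appendix C) applies to bounded, continuously parametrized features taken from the support of the feature distribution. It uses the value of $M$ only through $\|L-L_M\|=O(\lambda)$, in the estimates of the terms called $E_2$, $b_1$ and $b_2$ there. It therefore gives the stated bound. ∎

## A. Sequences from Layers of Frequencies

Rescaling $x$ preserves both conditions of Section 2.1. In Appendices A and B we may therefore assume $\mathcal X-\mathcal X\subset Z:=[-1,1]^d$. Write

$$e_w(z)=e^{\mathrm iw^\top z},\qquad \hat\sigma=\int e_w\,d\sigma(w),$$

and let $\|\cdot\|$ be the supremum norm on $Z$. For a function $\tau$, $\hat\tau$ denotes the transform of the measure $\tau(u)\,du$. The constants $c,C>0$ may change from line to line.

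Given frequencies $w_1,w_2,\dots$, use the features $\omega_{2i-1}=(w_i,0)$ and $\omega_{2i}=(w_i,1/4)$. Each pair contributes $2\cos(w_i^\top(x-x'))$ to the sum in (1). Hence, with $n=\lfloor M/2\rfloor$,

$$M\,\mathrm{err}_M\le 2\Big\|\sum_{i\le n}e_{w_i}-n\hat\mu\Big\|+3.\tag{A.1}$$

### A.1. Balancing Lemmas

**Lemma A.1.** *Let $\nu_1,\dots,\nu_N$ be probability measures on a space $A$, and let $f_k:A\to[-1,1]$, $k\ge1$, be measurable. There are $w_1,\dots,w_N\in A$ such that, for all $n\le N$ and $k\ge1$,*

$$\Big|\sum_{i\le n}\Big(f_k(w_i)-\int f_k\,d\nu_i\Big)\Big|\le e^{C\log^2(2k)},$$

*where $C$ is an absolute constant.*

*Proof.* The bound is trivial once it exceeds $2N$, so it suffices to treat finitely many $k$.

*Signs.* We first show that any finite list of vectors with coordinates in $[-1,1]$ can be signed so that all partial sums have $k$th coordinate at most $B_k\le e^{C\log^2(2k)}$ in absolute value.

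Put $m_j=4^{j+2}$ and $a_{0,k}=1$. Let $a_{j+1,k}=a_{j,k}/8$ if $k\le2^j$, and $a_{j+1,k}=m_ja_{j,k}$ otherwise. We maintain buffers $j=0,1,\dots$, where each vector in buffer $j$ has $k$th coordinate bounded by $a_{j,k}$. The input vectors enter buffer $0$ in order.

Suppose buffer $j$ reaches $m_j$ vectors. Since $2^{m_j}>(8m_j)^{2^j}$, two distinct subsets have sums that differ by at most $a_{j,k}/8$ in every coordinate $k\le2^j$. Remove the vectors in their symmetric difference, and put the difference of the two sums into buffer $j+1$. Repeat until no buffer is full.

After $n$ inputs, the buffered vectors are signed sums over sets that partition $\{1,\dots,n\}$. Later operations multiply each of these sums by a single sign. With the signs present at the end, the $n$th partial sum is therefore bounded in coordinate $k$ by $B_k=\sum_jm_ja_{j,k}$. The terms of this series at least double up to $j=J:=\lceil\log_2k\rceil$ and halve afterwards. Thus $B_k\le3m_0\cdots m_J\le e^{C\log^2(2k)}$.

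*Selection.* By the law of large numbers, for some $q$ we can choose, for each $i$, a list of $2^q$ points whose averages of the $f_k$ are within $1/N$ of $\int f_k\,d\nu_i$.

When the lists have length $2^l$, pair the points within each list. Sign the half-differences $((f_k(w)-f_k(w'))/2)_k$, ordered by $i$, and keep from each pair the point with positive sign. The sum of the first $n$ list averages changes by at most $2^{1-l}B_k$. After $q$ rounds each list has one point, and the total error is at most $2B_k+1$. ∎

For $h\ge1$, let $\mathcal N_h$ be the set of entire functions $f$ on $\mathbb C^d$ such that

$$\|f\|\le e^{-\sqrt h},\qquad |f(z)|\le e^{h^2}\ \text{ whenever }\max_i|z_i|\le2.$$

**Lemma A.2.** *Let $(f_w)_{w\in A}$ be a measurable family in $\mathcal N_h$, and let $\nu_1,\dots,\nu_N$ be probability measures on $A$. There are $w_1,\dots,w_N\in A$ with*

$$\max_{n\le N}\Big\|\sum_{i\le n}\Big(f_{w_i}-\int f_w\,d\nu_i(w)\Big)\Big\|\le C_d,$$

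*where $C_d$ depends only on $d$.*

*Proof.* Expand $f_w=\sum_\alpha c_\alpha(w)T_\alpha$ in tensor Chebyshev polynomials. The Bernstein ellipse with parameter $3$ lies in the disc of radius $2$. So for total degree $|\alpha|=m$,

$$|c_\alpha(w)|\le\beta_m:=2^d\min\{e^{-\sqrt h},\,e^{h^2}3^{-m}\}.$$

Apply Lemma A.1 to the real and imaginary parts of $c_\alpha/\beta_{|\alpha|}$, listed by degree. Those of degree $m$ have index at most $2(m+1)^d$. Since $\|T_\alpha\|=1$, the norm to be bounded is at most $\sum_m e^{C\log^2(m+2)}\beta_m$, with $C=C(d)$.

The terms with $m\le2h^2$ sum to at most $e^{C'\log^2(h+2)-\sqrt h}$, which is bounded in $h$. For $m>2h^2$ we have $\beta_m\le2^d(\sqrt e/3)^m$, so the remaining sum is bounded too. ∎

### A.2. The Layer Construction

**Proposition A.3.** *Let $A_0,A_1,\dots$ be disjoint bounded Borel sets of total $\mu$-measure one. For $j\ge1$ and $w\in A_j$, let $g_w(u)$ be real, jointly measurable, and zero for $u\notin A_0\cup\dots\cup A_{j-1}$. Assume:*

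*(L1) For each $j\ge1$ there is $h_j\ge1$ such that $f_w:=e_w-\widehat{g_w\mu}\in\mathcal N_{h_j}$ for all $w\in A_j$.*

*(L2) The numbers $\delta_j:=\mu(A_j)\sup_{w\in A_j}\sup_u|g_w(u)|$ satisfy $\sum_{j\ge1}\delta_j\le1/8$.*

*Then there is a sequence $w_1,w_2,\dots$ in $\bigcup_j\overline{A_j}$ such that, for all $n\ge1$,*

$$\Big\|\sum_{i\le n}e_{w_i}-n\hat\mu\Big\|\le C\Lambda(n),\qquad \Lambda(t):=\sum_{j\ge0}\min\{1,t\mu(A_j)\}.\tag{A.2}$$

*The constant $C$ depends only on $d$ and $A_0$.*

*Proof.* For $w\in A_0$, put $g_w=0$ and $f_w=e_w$. A fixed multiple of these $f_w$ lies in $\mathcal N_1$, so Lemma A.2 applies to every layer with a common constant.

Fix a horizon $T$, and choose $J$ such that $T\mu(A_j)\le1$ for all $j>J$. A *state* consists of finitely many points, each with an emission time, and a density $\rho(s,u)$ for $s\ge0$. Its cumulative transform is

$$F(t)=\sum_{w\text{ emitted by time }t}e_w+\int_0^t\!\!\int e_u\,\rho(s,u)\,d\mu(u)\,ds.$$

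Start with no points, with $\rho=1$ on $A_0\cup\dots\cup A_J$, and with $\rho=0$ elsewhere. For $t\le T$,

$$\|F(t)-t\hat\mu\|\le\sum_{j>J}\min\{1,t\mu(A_j)\}.$$

**Replacing one layer by points.** We process $j=J,J-1,\dots,0$, skipping layers of measure zero. Before step $j$ we will have $1/2\le\rho\le3/2$ on $A_0\cup\dots\cup A_j$ at all times.

Cover $(0,T]$ by consecutive intervals $I_i=(t_{i-1},t_i]$, with $t_0=0$, such that

$$\int_{I_i}\int_{A_j}\rho\,d\mu\,ds=1.$$

Then $1/|I_i|\le\frac32\mu(A_j)$. Let $\nu_i$ be the marginal on $A_j$ of this unit mass. Choose $w_i\in A_j$ by applying Lemma A.2 to $(f_w)$ and $(\nu_i)$.

Emit $w_i$ at time $t_i$ and set $\rho=0$ on $A_j$. For $s\in I_i$, add to $\rho(s,u)$ the quantity

$$\frac1{|I_i|}\Big(\int g_w(u)\,d\nu_i(w)-g_{w_i}(u)\Big).$$

This affects only lower layers and has absolute value at most $3\delta_j$. By (L2), the required bounds on $\rho$ persist.

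**The error of one step.** At time $t_n$, the change in $F$ is exactly

$$\sum_{i\le n}\Big(f_{w_i}-\int f_w\,d\nu_i\Big),$$

which has norm at most $C$. Since $\|\widehat{g_w\mu}\|\le2$, an incomplete interval contributes at most $5$ more.

For $t<t_1$, the change has norm at most $\frac32t\mu(A_j)+4t/|I_1|\le8t\mu(A_j)$. For $t\ge t_1$, we have $t\mu(A_j)\ge2/3$. Step $j$ therefore changes $F(t)$ by at most $C\min\{1,t\mu(A_j)\}$ for every $t\le T$.

After step $0$ only points remain, and $\|F(t)-t\hat\mu\|\le C\Lambda(t)$ for $t\le T$.

**From times to indices.** List the points in order of emission, breaking ties arbitrarily. Pad the list with copies of a fixed point of $\bigcup_jA_j$. Let $N(t)$ be the number of points emitted by time $t$. Evaluation at $z=0$ gives $|N(t)-t|\le C\Lambda(t)$. The sum over the first $n$ points differs from $F(n)$ by $|N(n)-n|$ terms of norm one. This proves (A.2) for $n\le T$, with $C$ independent of $T$.

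**Removing the horizon.** Dominated convergence gives $\Lambda(t)=o(t)$. For each $n$, choose $\bar t_n$ with $\bar t_n-C\Lambda(\bar t_n)\ge n$. If $T\ge\bar t_n$, the $n$th point is emitted by time $\bar t_n$. It therefore lies in one of the finitely many layers with $\mu(A_j)\ge2/(3\bar t_n)$.

So for each $n$, the $n$th point stays in a fixed finite union of bounded layers as $T\to\infty$. A diagonal subsequence converges term by term, and (A.2) passes to the limit. ∎

## B. Proofs of the Upper Bounds

### B.1. Imitating a Frequency by Lower Frequencies

**Lemma B.1.** *Let $I$ be a bounded interval, $v\in\mathbb R$, and $\Delta\ge\max\{|I|,\sup_{u\in I}|v-u|\}$. For every integer $m\ge e^2\Delta$, there is a real function $\tau$ supported on $I$ with*

$$|\tau|\le\frac m{|I|}\Big(\frac{2e\Delta}{|I|}\Big)^m,\qquad \sup_{z\in[-1,1]}|e^{\mathrm ivz}-\hat\tau(z)|\le e^{-m}.$$

*Proof.* Let $s=|I|/m$. For $y\in[0,s)$, interpolate $u\mapsto e^{\mathrm iuz}$ at the nodes $u_l=\inf I+y+ls$, $0\le l<m$. By the Hermite–Genocchi formula, the error at $v$ is at most $\Delta^m/m!\le e^{-m}$. The Lagrange weights satisfy

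$$|L_l^y(v)|\le\frac{(\Delta/s)^{m-1}}{l!\,(m-1-l)!}\le\frac{(2\Delta/s)^{m-1}}{(m-1)!}\le\Big(\frac{2e\Delta}{|I|}\Big)^m.$$

Define $\tau(\inf I+y+ls)=L_l^y(v)/s$. Then $\hat\tau(z)$ is the average over $y$ of the interpolated values at $v$. ∎

For exponential tails, the coefficients must grow more slowly than a prescribed exponential.

**Lemma B.2.** *For each $\xi>0$ there are constants $B,C$ with the following property. For every integer $n\ge1$, some real function $\kappa_n$ supported on $[n,Bn]$ satisfies*

$$|\kappa_n(y)|\le C2^{-n}e^{\xi y},\qquad \sup_{z\in[-1,1]}|1-\hat\kappa_n(z)|\le2^{-n}.$$

*Proof.* The function $\chi(z)=\int_1^2e^{\mathrm iyz}dy$ satisfies $0<|\chi|\le1$ on $[-1,1]$. The disc $\{|\zeta|\le e^{-\xi/2}\}$ and the arc $\{e^{\mathrm iz}:z\in[-1,1]\}$ are disjoint, and their union has connected complement.

By Runge's theorem, for any $\epsilon>0$ some polynomial $P(\zeta)=\sum_lc_l\zeta^l$ is within $\epsilon$ of $0$ on the disc and within $\epsilon$ of $1/\chi(z)$ on the arc. The target commutes with complex conjugation, so the $c_l$ may be taken real. Cauchy's estimate gives $|c_l|\le\epsilon e^{\xi l/2}$.

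Put $\kappa=\sum_lc_l1_{[l+1,l+2)}$, so that $\hat\kappa(z)=\chi(z)P(e^{\mathrm iz})$. For small $\epsilon$,

$$\int|\kappa(y)|e^{-\xi y}dy\le0.1,\qquad |1-\hat\kappa|\le0.1\ \text{ on }[-1,1].$$

We amplify these estimates with the standard majority polynomial. With $\delta$ the unit mass at zero, let

$$\kappa_n=\sum_{l=n}^{2n}\binom{2n}{l}\kappa^{*l}*(\delta-\kappa)^{*(2n-l)}.$$

Its support lies in $[n,Bn]$ for $B=2(\deg P+2)$. Total variation weighted by $e^{-\xi y}$ is submultiplicative under convolution. Separating one factor $\kappa$ from each term gives

$$|\kappa_n(y)|e^{-\xi y}\le10\sup|\kappa|\cdot4^n(0.11)^n.$$

Finally, $1-\hat\kappa_n=\sum_{l<n}\binom{2n}l\hat\kappa^l(1-\hat\kappa)^{2n-l}$ has modulus at most $4^n(0.11)^n\le2^{-n}$ on $[-1,1]$. ∎

The functions built below from these lemmas are given by formulas that are measurable in the frequency being imitated.

### B.2. Proof of Theorem 2.1

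**Step 1: consequences of the condition.** Let $\mu_i$ be the $i$th marginal, and put

$$W_i(s)=\Phi_i^{-1}(1-e^{-s}/2),\qquad s\ge0.$$

Then $W_i(0)=0$, and $W_i'\le1/\xi$ with $\xi=1/\max_iC_i$. Let $H_i$ be the inverse of $W_i$, extended as an even function. On the interior of the support of $\mu_i$,

$$H_i(v)-H_i(u)\ge\xi(v-u)\qquad(0\le u\le v).\tag{B.1}$$

Since $\mu_i([u,v])=\frac12(e^{-H_i(u)}-e^{-H_i(v)})$, it follows that $\mu_i(du)\ge\frac\xi2e^{-H_i(u)}du$.

Put $H(w)=\sum_iH_i(w^{(i)})$, where $w^{(i)}$ is the $i$th coordinate. Under $\mu$, this is a sum of $d$ independent standard exponential variables. Hence, on the interior of the support and for $s\ge1$,

$$\|w\|_1\le \frac{H(w)}{\xi},\qquad \frac{d\,\mathrm{Leb}}{d\mu}\le Ce^{H},\qquad \mu(H\ge s)\le Cs^{d-1}e^{-s}.\tag{B.2}$$

We consider $h=2^\ell$ with $\ell\ge\ell_0$, where $\ell_0$ is a large constant. Define

$$k=k(h)=1+\sum_{i=1}^d\log\frac{W_i(2h)}{W_i(h/(4d))}.$$

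For $s\ge1$ we have $W_i(1)\le W_i(s)\le s/\xi$, so $1\le k\le C\log h$.

On average $k$ is bounded. Indeed, with $b=\lceil\log_2(8d)\rceil$, the $i$th summand is at most $\log W_i(2^{\ell+1})-\log W_i(2^{\ell+1-b})$. These differences telescope, giving

$$\sum_{\ell=\ell_0}^{m}k(2^\ell)\le Cm.\tag{B.3}$$

**Step 2: one coordinate.** Fix $w$ with $h\le H(w)<2h$. Call a real function $\tau$ a *substitute of level $s$* for $v=w^{(i)}$ if it vanishes outside $\{H_i\le s\}$ and

$$|\tau|e^{H_i}\le e^s,\qquad \sup_{z\in[-1,1]}|e^{\mathrm ivz}-\hat\tau(z)|\le e^{-2\sqrt h}.$$

A substitute of level $s$ is also one of every higher level. We prove two claims, assuming $v\ge0$ by symmetry.

*(a) Every coordinate has a substitute of level $H_i(v)+C\sqrt h$.*

Let $a=\min\{1,W_1(1),\dots,W_d(1)\}$. Take $I=[v-a,v]$ if $v\ge a$, and $I=[0,a]$ otherwise. Then $H_i\le H_i(v)+1$ on $I$. Lemma B.1 with $\Delta=a$ and $m=\lceil2\sqrt h\rceil$ gives the required accuracy with $|\tau|\le e^{C\sqrt h}$.

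*(b) If $H_i(v)\ge h/d$, there is a substitute of level $H_i(v)-ch/k$.*

Let $\theta=1/(96d)$, and suppose first that $v\le\theta h/k$. Apply Lemma B.1 with

$$I=[0,W_i(h/(4d))],\qquad \Delta=v,\qquad m=\lceil e^2\theta h/k\rceil.$$

Here $|I|\ge a$ and $1\le v/|I|\le e^{k-1}$. Since $k\le C\log h$ and $h$ is large, $2\sqrt h\le m\le8\theta h/k$. Therefore

$$|\tau|\le(m/a)(2e^k)^m\le e^{3km}\le e^{h/(4d)}.$$

As $H_i\le h/(4d)$ on $I$, this is a substitute of level $h/(2d)\le H_i(v)-h/(2d)$.

Suppose instead that $v>\theta h/k$. Take $n=\lfloor\theta h/(Bk)\rfloor$ in Lemma B.2, and let $\tau(u)=\kappa_n(v-u)$. This function is supported on $[0,v-n]$. By (B.1), on its support

$$H_i\le H_i(v)-\xi n,\qquad |\tau|e^{H_i}\le C2^{-n}e^{H_i(v)}.$$

Also $\hat\tau(z)=e^{\mathrm ivz}\hat\kappa_n(-z)$, so the approximation error is at most $2^{-n}\le e^{-2\sqrt h}$. This proves (b).

**Step 3: the layers.** Some coordinate of $w$ satisfies the hypothesis of (b). Use (b) for the first such coordinate and (a) for the others, and let $\tau_w$ be the tensor product of the substitutes.

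Since $\sqrt h=o(h/k)$, the levels sum to at most

$$s_w:=H(w)-2\eta h/k$$

for a constant $\eta\in(0,1)$. Thus $\tau_w$ vanishes outside $\{H\le s_w\}$, and $|\tau_w|e^H\le e^{s_w}$. Put $g_w=\tau_w\,d\mathrm{Leb}/d\mu$. Then $\widehat{g_w\mu}=\hat\tau_w$, and $|g_w|\le Ce^{s_w}$ by (B.2).

We have

$$\|e_w-\hat\tau_w\|\le(1+e^{-2\sqrt h})^d-1\le e^{-\sqrt h}.$$

On the polydisc of radius $2$, (B.2) gives $|e_w-\hat\tau_w|\le(1+Ce^{2h})e^{4h/\xi}\le e^{h^2}$. Hence $e_w-\widehat{g_w\mu}\in\mathcal N_h$.

Let $A_0=\{H<2^{\ell_0}\}$. Divide each $[h,2h)$ into $\lceil k/\eta\rceil$ equal intervals $[s,s')$. Take the sets $\{s\le H<s'\}$, in increasing order, as $A_1,A_2,\dots$. They are bounded by (B.2).

For $w$ in such a layer, $s_w\le s-\eta h/k$. So $g_w$ is supported on earlier layers, and (L1) holds. Moreover,

$$\delta_j\le Cs^{d-1}e^{-s}\cdot e^{s-\eta h/k}\le Ch^{d-1}e^{-ch/\log h}.$$

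Each $h$ contributes $O(\log h)$ layers, so (L2) holds when $\ell_0$ is large.

**Step 4: counting.** For large $t$, let $m$ be the least integer with $2^m\ge2\log t$. By (B.2), the layers in $\{H\ge2^m\}$ contribute at most $t\mu(H\ge2^m)\le C$ to $\Lambda(t)$. By (B.3), there are at most $Cm$ other layers. Hence $\Lambda(t)\le C\log\log t$.

The theorem follows from Proposition A.3 and (A.1), after enlarging $C$ to cover small $M$. ∎

### B.3. Proof of Theorem 2.2

Let $\beta=(1+\gamma)/2$, let $R_0$ be large, and set $R_j=R_{j-1}^\beta$. Within the support of $\mu$, define

$$A_0=\{\|w\|_\infty\le R_0\},\qquad A_j=\{R_{j-1}<\|w\|_\infty\le R_j\}.$$

For $w\in A_j$ with $j\ge1$, apply Lemma B.1 to each coordinate with $I=[-c_0,c_0]$, $\Delta=2R_j$ and $m=\lceil2e^2R_j\rceil$. Let $\tau_w$ be the tensor product. Put $g_w=\tau_w\,d\mathrm{Leb}/d\mu$ on $I^d\subset A_0$, and $g_w=0$ elsewhere. Then

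$$|g_w|\le e^{CR_j\log R_j},\qquad \|e_w-\widehat{g_w\mu}\|\le(1+e^{-m})^d-1\le e^{-\sqrt{R_j}}.$$

On the polydisc of radius $2$, the difference is at most $e^{CR_j\log R_j}\le e^{R_j^2}$. So (L1) holds with $h_j=R_j$.

The Tail Condition gives

$$\delta_j\le\exp\big(CR_j\log R_j-c_0R_j^{\gamma/\beta}\big).$$

Since $\gamma/\beta>1$, (L2) holds for large $R_0$.

For large $t$, the layers with $R_{j-1}\ge\log t$ have total mass at most $1/t$. There are $O(\log\log\log t)$ other layers. Thus $\Lambda(t)\le C\log\log\log t$, and Proposition A.3 and (A.1) finish the proof. ∎

## C. Proof of the Lower Bound

Every sufficiently long block of indices must contain a high frequency, and the error changes by an oscillating function when that frequency is added. Shortly before it and shortly after it, we find blocks containing only much lower frequencies. Repeating this inside both blocks produces a binary tree. The next lemma shows that the oscillations add up along some branch.

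### C.1. Oscillations at Separated Scales

For a $2\pi$-periodic function $p$, let

$$\|p\|_1=\int_0^{2\pi}|p|,\qquad \Omega(p,s)=\max_{0\le y\le s}\|p(\cdot+y)-p\|_1.$$

**Lemma C.1.** *For $1\le j\le J$, let $p_j$ be a real trigonometric polynomial of degree at most $n_j$, which may depend on signs $\varepsilon_1,\dots,\varepsilon_{j-1}$. Suppose that*

$$s_j\ge\frac1{n_j},\qquad s_1+\dots+s_{j-1}\le\frac1{8n_j},\qquad \Omega(p_j,s_j)\ge\alpha$$

*for all $j$ and all signs. Then $\max_{\varepsilon,\theta}\sum_j\varepsilon_jp_j(\theta)\ge\alpha J/(8\pi)$.*

*Proof.* Let $\rho_j=s_1+\dots+s_j$, $u_0=0$, and

$$u_j(\theta)=\max_{0\le y\le\rho_j}\sum_{i\le j}\varepsilon_ip_i(\theta+y).$$

Fix $\varepsilon_1,\dots,\varepsilon_{j-1}$, and write $p=p_j$, $n=n_j$ and $\Omega=\Omega(p,s_j)$. Taylor's formula and Bernstein's inequality $\|p''\|_1\le n\|p'\|_1$ give

$$\Omega\ge\frac{\|p'\|_1}{n}-\frac{\|p''\|_1}{2n^2}\ge\frac{\|p'\|_1}{2n}.$$

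Let $s\le s_j$ attain the maximum defining $\Omega$. For both $\theta'=\theta$ and $\theta'=\theta+s$,

$$u_j(\theta)\ge u_{j-1}(\theta')+\varepsilon_jp(\theta')-\int_{\theta'}^{\theta'+\rho_{j-1}}|p'|.$$

For $\varepsilon_j=1$, choose the point $\theta'$ at which $p$ is larger. For $\varepsilon_j=-1$, choose the other point. Averaging the two inequalities and integrating in $\theta$ gives

$$\frac12\sum_{\varepsilon_j=\pm1}\int u_j\ \ge\ \int u_{j-1}+\frac\Omega2-\rho_{j-1}\|p'\|_1\ \ge\ \int u_{j-1}+\frac\Omega4.$$

Choosing the better sign at each step yields $\int u_J\ge\alpha J/4$. ∎

### C.2. Proof of Theorem 2.5

Rescaling preserves (2), up to its constants. So we may assume that $\mathcal X$ contains the segment $x_0+[-2,2]\mathbf e_1$.

Let $v_i$ be the absolute value of the first coordinate of $w_i$, and put

$$S_n(z)=\sum_{i\le n}\cos(v_iz)-n\int\cos(vz)\,d\nu(v),\qquad z\in[-4,4].$$

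At the points $x=x_0+z\mathbf e_1/2$ and $x'=x_0-z\mathbf e_1/2$, the quantity $n(K_n-K)$ equals $S_n(z)$ plus a term independent of $z$. Since $S_n(0)=0$, we get $|S_n|\le2n\,\mathrm{err}_n$. It therefore suffices to bound from below

$$E:=1+\max_{n\le N}\max_{|z|\le4}|S_n(z)|.$$

We may assume $E\le\log\log N$. All scales $R,r,R'$ below will be at least $(\log\log N)^2$. They are therefore large, and at least $E^2$.

A *block* is a set of consecutive indices in $\{1,\dots,N\}$. Suppose $g(v)=\int\cos(vz)\,d\sigma(z)$, where $\sigma$ is a signed measure on $[-4,4]$ of total variation at most one. Then every block $B$ satisfies

$$\Big|\sum_{i\in B}g(v_i)-|B|\int g\,d\nu\Big|\le2E.\tag{C.1}$$

By the binomial expansion, this applies to $g(v)=\sin^{2m}(sv/m)$ for $s\in[0,1]$, and to averages of such functions.

For a small constant $a>0$, call $B$ *$R$-quiet* if $|B|=\lceil e^{aR}\rceil$ and $v_i\le R$ for all $i\in B$.

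**Step 1: every block of length $\lceil e^{2aR}\rceil$ contains an $R$-quiet block.** Let $m=\lfloor R/\pi\rfloor$ and

$$g(v)=\int_0^1\sin^{2m}(sv/m)\,ds\ge0.$$

For $v>R$, complete periods fill at least half of the range of integration. Hence

$$g(v)\ge\frac12\binom{2m}m4^{-m}\ge\frac1{4\sqrt m}.$$

On the other hand, $\int g\,d\nu\le4^{-m}+e^{-c_*m/2}\le e^{-3aR}$, provided $a$ is small enough.

By (C.1), at most $4\sqrt m(2E+1)\le12R$ indices of the block have $v_i>R$. Removing them leaves a run of length at least $\lceil e^{aR}\rceil$.

**Step 2: long blocks contain high frequencies.** Suppose $v_i\le r$ throughout a block $B$. Put

$$m=\lceil(C_*+4)r^\gamma\rceil,\qquad g(v)=\sin^{2m}(v/m),\qquad q=(r/m)^{2m}.$$

Then $g\le q$ on $[0,r]$. On $[3r,4r]$ we have $v/m\le1$, so $\sin(v/m)\ge2r/m$ and $g\ge4^mq$. By (2), $\int g\,d\nu\ge2q$. Now (C.1) gives $|B|\le2E(m/r)^{2m}$.

Define

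$$r(R)=\begin{cases}bR,&\gamma=1,\\ R^{1/(\gamma+1)},&\gamma>1,\end{cases}$$

where $b\in(0,1)$ is a small constant. For $r=r(R)$, the bound on $|B|$ is at most $e^{aR/2}$.

**Step 3: splitting a quiet block.** Let $B$ be $R$-quiet and let $r=r(R)$. By Step 2, the middle third of $B$ contains an index $i_*$ with $v_*:=v_{i_*}>r$.

Put $R'=\epsilon r$ and $\ell=\lceil e^{2aR'}\rceil$, where $\epsilon\le1/500$ is a small constant. The $\ell$ indices just before $i_*$ and the $\ell$ indices just after it all lie in $B$. By Step 1, they contain $R'$-quiet blocks $B_-$ and $B_+$, respectively.

Take any $n_-\in B_-$ and $n_+\in B_+$, and let $F=S_{n_+}-S_{n_-}$. This difference involves at most $2\ell$ indices, including $i_*$. It has two properties.

*It correlates with $\cos(v_*z)$.* Let $m=\lfloor r/4\rfloor$, and let $\varphi$ be the probability density with

$$\hat\varphi(v)=\Big(\frac{\sin v}v\Big)^2\Big(\frac{\sin(v/m)}{v/m}\Big)^{2m}.$$

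It is the triangular density on $[-2,2]$ convolved with a probability measure on $[-2,2]$. So it is supported on $[-4,4]$, with $\varphi\le1/2$ and $\int|\varphi'|\le1$.

The function

$$v\mapsto\int\cos(vz)\cos(v_*z)\varphi(z)\,dz=\tfrac12\big(\hat\varphi(v-v_*)+\hat\varphi(v+v_*)\big)$$

takes values in $[0,1]$. It is at least $1/2$ at $v_*$ and at most $4^{-m}$ on $[0,r/2]$. For small $\epsilon$, it follows that

$$\int F(z)\cos(v_*z)\varphi(z)\,dz\ge\frac12-2\ell\big(4^{-m}+e^{-c_*r/2}\big)\ge\frac13.\tag{C.2}$$

*It is close to a polynomial.* Let $n=\lceil30R\rceil$. For $v\le R$ and $|z|\le4$, the Taylor polynomial of $\cos(vz)$ of degree below $n$ has error at most $(4R)^n/n!\le e^{-n}$. Substitute these polynomials into $F$, and discard the part of $\nu$ above $R$. This gives a real polynomial $P$ of degree at most $n$ with

$$\max_{|z|\le4}|F-P|\le2\ell\big(2e^{-n}+e^{-c_*R}\big)\le1/R,\tag{C.3}$$

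again for small $\epsilon$.

**Step 4: the tree.** Set $R_1=(\log N)/(3a)$, $r_j=r(R_j)$ and $R_{j+1}=\epsilon r_j$. Let $J$ be the largest integer with $R_{J+1}\ge(\log\log N)^2$.

If $\gamma=1$, the $R_j$ decrease geometrically, so $J\ge c\log\log N$. If $\gamma>1$, then $\log R_{j+1}\ge(\log R_j)/(\gamma+2)$ for $j\le J+1$, so $J\ge c\log\log\log N$.

Step 1 provides an $R_1$-quiet block. Splitting repeatedly by Step 3 gives a binary tree of depth $J$. Choose an index $n(\varepsilon)$ in the leaf labelled by $\varepsilon\in\{\pm1\}^J$. The martingale decomposition for uniform signs is

$$S_{n(\varepsilon)}=\mathbb E S_{n(\varepsilon)}+\sum_{j=1}^J\varepsilon_jF_j.$$

Here $F_j$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$, and $2F_j$ is an average of the differences $S_{n_+}-S_{n_-}$ at the corresponding node.

All these differences share the same $v_*$ and $\varphi$. Averaging (C.2) and (C.3) therefore gives a polynomial $P_j$ of degree at most $n_j=\lceil30R_j\rceil$ such that, on $[-4,4]$,

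$$|P_j-F_j|\le\frac1{R_j},\qquad |P_j|\le E+1,\qquad \int P_j(z)\cos(v_*z)\varphi(z)\,dz\ge\frac17.$$

**Step 5: applying Lemma C.1.** Put $p_j(\theta)=P_j(4\cos\theta)$ and $s_j=1/r_j$. Then $s_j\ge1/n_j$. Since $r_{i+1}\le\epsilon r_i$, for $j\ge2$ we also have

$$s_1+\dots+s_{j-1}\le\frac2{r_{j-1}}=\frac{2\epsilon}{R_j}\le\frac1{8n_j}.$$

It remains to bound $\Omega:=\Omega(p_j,s_j)$ from below. Define

$$\Psi(\theta)=\int_{-4}^{4\cos\theta}\cos(v_*z)\varphi(z)\,dz.$$

Then $|\Psi'|\le2$ and $|\int_0^\pi p_j\Psi'|\ge1/7$. Integration by parts gives $|\Psi|\le2/r_j$.

The moving average $\bar p(\theta)=s_j^{-1}\int_0^{s_j}p_j(\theta+y)\,dy$ satisfies $\|p_j-\bar p\|_1\le\Omega$ and $\|\bar p'\|_1\le r_j\Omega$. Write $p_j=(p_j-\bar p)+\bar p$ and integrate the second term by parts. This gives

$$\frac17\le2\Omega+\frac2{r_j}\big(r_j\Omega+2(E+1)\big).$$

Since $E\le\sqrt{r_j}$ and $r_j$ is large, $\Omega\ge1/30$.

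Lemma C.1 now yields

$$\frac J{240\pi}\le\max_{\varepsilon,\theta}\sum_j\varepsilon_jp_j(\theta)\le2E+\sum_j\frac1{R_j}\le2E+1.$$

Together with the bounds on $J$ in Step 4, this proves the theorem. ∎
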